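# Expurgated Bounds Can Miss the Reliability Function by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the reliability function with the expurgated bounds of Gallager, of Csiszár, Körner and Marton, and of Merhav, optimized over the input distribution, the Chernoff parameter and all multi-letter extensions. We show that the ratio is unbounded. For additive noise uniform on a unit interval and inputs confined to an interval of non-integer length $A$, the ratio is at least $\lceil A\rceil/2$ in the limit as the rate decreases to the zero-error capacity. Under an average cost constraint, four input letters suffice for an arbitrarily large ratio. For unconstrained channels with $K$ inputs whose confusability graph is bipartite with a perfect matching, we determine the reliability in the same limit to within a factor of 4, and prove that the worst-case ratio in that limit lies between $K/4$ and $44K$. Ratios arbitrarily close to $K/4$, or larger, also occur for channels with strictly positive transition probabilities.

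## 1 Introduction

At low rates, the standard lower bound on the reliability function is Gallager's expurgated exponent [1]. Shannon, Gallager and Berlekamp [2] proved it exact at rate zero for discrete channels whose zero-error capacity $C_0$ vanishes. Csiszár, Körner and Marton (CKM) [3] gave a fixed composition version, which can be larger for a given input distribution but agrees with Gallager's for the best one. Merhav [4] derived a version that has a free Chernoff parameter and applies to continuous alphabets with input constraints. Scarlett et al. [5] placed these exponents in a common framework.

We ask how much room is left above these bounds. The question should be asked of their multi-letter extensions, since a single-letter bound may be finite at rates below $C_0$, where the reliability is infinite. The multi-letter bound was conjectured in [2] to be tight. Katsman, Tsfasman and Vlăduţ [6] refuted this with algebraic-geometric codes on large symmetric channels. Dalai and Polyanskiy [7], whose work is the closest to ours, refuted it on cyclic typewriter channels with unions of cosets of a zero-error code. We know of no earlier example in which the ratio of the reliability function to the multi-letter bound was shown to be unbounded.

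We give such examples in both settings emphasized in [4]: a real additive noise channel with an input constraint, and a finite channel with a cost constraint. As in [7], a binary code selects between two zero-error alphabets. The new step is to select once per long block, and to delete the blocks in which a certain additive statistic is atypical. This recalls the use of check sums against one-directional errors [8]. The deletion costs almost no rate, and the resulting exponent is a CKM-type functional of two *different* input distributions. Control of the composition, which gains nothing at the optimum input in [3] and [4], can therefore gain an unbounded factor here.

We also prove a matching limit. For bipartite confusability graphs with a perfect matching, Gallager's single-letter bound at $C_0$ is within a factor linear in the alphabet size of the truth.

Section 2 defines the bounds. Section 3 states the results for finite alphabets, which are proved in Sections 4 and 5. Section 6 treats continuous alphabets and cost constraints, and Section 7 offers a physical reading.

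## 2 Background

Let $W$ be a memoryless channel with input alphabet $\mathcal X$ and capacity $C$. Its reliability function is $E(R)=\limsup_n-\frac1n\ln P_e(n,R)$, where $P_e(n,R)$ is the least maximal error probability of a code of length $n$ with at least $e^{nR}$ words. We write $E(C_0^+)=\lim_{R\downarrow C_0}E(R)$, and $h$ for the binary entropy in nats.

The Chernoff distance and the Bhattacharyya coefficient are
$$d_s(x,x')=-\ln\sum_yW(y|x)^{1-s}W(y|x')^s,\qquad Z(x,x')=e^{-d_{1/2}(x,x')},$$
with integrals for continuous outputs. On words, $d_s$ is additive and $Z$ is multiplicative. Two letters are *confusable* if $Z(x,x')>0$. Gallager's exponent is
$$E_{ex}(R)=\sup_{\rho\ge1,\,Q}[E_x(\rho,Q)-\rho R],\qquad E_x(\rho,Q)=-\rho\ln\sum_{x,x'}Q(x)Q(x')Z(x,x')^{1/\rho}.$$

For a distribution $Q$ on $\mathcal X^k$ and a $Q$-integrable function $a$, put
$$F(\rho,s,Q,a)=-\rho\int Q(dx)\ln\int Q(dx')\,e^{-d_s(x,x')/\rho+a(x')-a(x)}.$$
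The case $k=1$, $a=0$ is the function in [4, Theorem 1], and at $s=1/2$ it is at least $E_x(\rho,Q)$ by Jensen's inequality. For finite alphabets, optimizing over $a$ as well gives the CKM exponent [5, Theorem 3]. Our benchmark is
$$E^*(R)=\max\Big\{\sup\big[\tfrac1kF(\rho,s,Q,a)-\rho R\big],\ C-R,\ 0\Big\},\tag{1}$$
where the supremum is over $k\ge1$, $\rho\ge1$, $0\le s\le1$, $Q$ and $a$. It dominates all the exponents just mentioned and their multi-letter extensions. It also dominates the random coding exponent, which is at most $C-R$ below capacity.

Under a cost constraint, every codeword must satisfy the constraint. In (1), $Q$ need only satisfy it in expectation, and we call such a $Q$ *admissible*.

## 3 Preliminary Observations and Main Results

We begin with a family of channels for which $E^*$ is easy to bound. In a *random quantizer*, a state $U$ with law $\mu$ is drawn independently of the input $x$, and the output is $(U,f_U(x))$. The maps $f_u$ take values in a fixed finite set.

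**Lemma 1.** *Let $B$ be a set of states with $\mu(B)=\epsilon\in(0,1)$, and let $H_0\le H_1$. Suppose that for every admissible input $X$, the entropy of $f_u(X)$ is at most $H_0$ for $u\in B$ and at most $H_1$ otherwise. Then*
$$E^*(R)\le(H_1-H_0)\ln(1/\epsilon)\qquad\text{for all }R\ge H_0.$$

*Proof.* Fix $\rho\ge1$ and let $z=\epsilon^{1/\rho}\ge\epsilon$. Let $\lambda$ be the probability law whose density with respect to $\mu$ is $z/\epsilon$ on $B$ and $(1-z)/(1-\epsilon)$ elsewhere. For any set $S$ of states, $\lambda(S)$ is at most the value at $\mu(S)$ of the polygon through $(0,0)$, $(\epsilon,z)$ and $(1,1)$. These points lie on the concave curve $t^{1/\rho}$, so $\lambda(S)\le\mu(S)^{1/\rho}$.

For letters, $e^{-d_s(x,x')}\ge\mu\{u:f_u(x)=f_u(x')\}$, with equality if $0<s<1$. Hence, for words of length $k$ and with $f_u$ applied coordinatewise,
$$e^{-d_s(x,x')/\rho}\ge\lambda^k\{u:f_u(x)=f_u(x')\}.$$
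Let $c_u(x)$ be the level set of $f_u$ containing $x$, and let $\bar a_u(x)$ be the conditional $Q$-mean of $a$ on it. Two uses of Jensen's inequality give
$$\ln\int Q(dx')e^{-d_s(x,x')/\rho+a(x')}\ge\int\lambda^k(du)\,[\ln Q(c_u(x))+\bar a_u(x)].$$
Integrate over $x$. Since $\bar a_u$ and $a$ have the same mean,
$$F\le\rho\int\lambda^k(du)\,H(f_u(X_1,\dots,X_k))\le\rho k\,[zH_0+(1-z)H_1].$$
The last step uses subadditivity and concavity of entropy, and the fact that the average of the $k$ marginals of $Q$ is admissible.

Thus $F/k-\rho R\le\rho(1-z)(H_1-H_0)$, and $\rho(1-z)\le\ln(1/\epsilon)$. Finally, $C\le\epsilon H_0+(1-\epsilon)H_1$ and $1-\epsilon\le\ln(1/\epsilon)$, which bounds $C-R$. ∎

Call a discrete memoryless channel (DMC) *paired of order $b$* if its input alphabet is a disjoint union $\mathcal X_0\cup\mathcal X_1$ with $|\mathcal X_0|=|\mathcal X_1|=b$, such that:

- distinct letters of the same part are not confusable;
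- some bijection from $\mathcal X_0$ to $\mathcal X_1$ consists of confusable pairs.

Equivalently, the confusability graph is bipartite and has a perfect matching. The first condition gives $C_0\ge\ln b$ and the second gives $C_0\le\ln b$. The class contains the binary-input channels with $C_0=0$ and the even typewriter channels of [7]. Define
$$\Gamma=\min_P\frac1b\sum_{x\in\mathcal X_0,\,x'\in\mathcal X_1}P(x,x')\ln\frac{P(x,x')}{Z(x,x')},\tag{2}$$
where $P$ ranges over doubly stochastic matrices. This is the minimum of $\mathbf E\,d_{1/2}(X,X')+I(X;X')-\ln b$ over couplings of the uniform distributions on $\mathcal X_0$ and $\mathcal X_1$.

**Theorem 1.** *Every paired channel without input constraints satisfies*
$$\Gamma/2\le E(C_0^+)\le2\Gamma.$$

**Theorem 2.** *Every paired channel of order $b$ without input constraints satisfies*
$$E(C_0^+)\le87\,b\,E_{ex}(C_0).$$
*For every $b$, some such channel has $0<E(C_0^+)<\infty$ and*
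$$E(C_0^+)\ge\tfrac b2\,E^*(C_0).$$

Since $E_{ex}\le E^*$, the worst-case ratio in this class has order $b$ for each of the optimized expurgated bounds of Section 2. The second assertion comes from the following example.

*Example 1: the rounding channel.* The input is $x\in\{0,\dots,2b-1\}$. The receiver sees $\lfloor x/2\rfloor$ with probability $\epsilon\in(0,1)$ and $\lceil x/2\rceil$ otherwise, and is told which. For $\epsilon=1/2$ this is equivalent to adding a fair bit to $x$. From now on, $L=\ln(1/\epsilon)$.

The two quantizers take $b$ and $b+1$ values, so Lemma 1 gives
$$E^*(R)\le L\ln(1+1/b)\le L/b\qquad(R\ge\ln b).\tag{3}$$
The channel is paired, with the even and the odd letters as its parts. The nonzero cross coefficients are $Z(2j,2j+1)=\epsilon$ and $Z(2j,2j-1)=1-\epsilon$. This matrix is triang, so the identity is the only doubly stochastic matrix supported on it. Hence $\Gamma=L$, and Theorem 1 gives $E(C_0^+)\ge L/2$.

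Conversely, at any rate above $\ln b$, exponentially many codewords share the same sequence $(\lfloor x_i/2\rfloor)_i$. By Plotkin's bound, two of them differ in $d\le n/2+o(n)$ places. With probability $\epsilon^d$ all these places are rounded down, and the two words give the same output. Therefore
$$E(C_0^+)=L/2.\tag{4}$$
Comparing (3) and (4) proves the second assertion of Theorem 2. It also shows that the constant $1/2$ in Theorem 1 cannot be increased.

The gap does not depend on infinite distances.

**Corollary.** *For every $b$ and every $c<1/2$, there is a DMC with $2b$ inputs and strictly positive transition probabilities for which $E(R)\ge cb\,E^*(R)$ on a nonempty open interval of rates below capacity.*

## 4 Derivation of the New Bounds

We first describe the codes.

**Lemma 2.** *For a paired channel, let $\mathcal S_0\subseteq\mathcal X_0^\ell$ and $\mathcal S_1\subseteq\mathcal X_1^\ell$ each have at least $\zeta b^\ell$ elements. Suppose that*
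$$\sum_{x'\in\mathcal S_{1-i}}Z(x,x')\le\beta\le1\qquad\text{for }i\in\{0,1\}\text{ and all }x\in\mathcal S_i.$$
*Then, for $0<\theta<1/2$,*
$$E(R)\ge\frac{\theta\ln(1/\beta)-\ln2}{\ell}\qquad\text{whenever}\qquad R<\ln b+\frac{\ln2-h(\theta)+\ln\zeta}{\ell}.$$

*Proof.* Take a binary Gilbert–Varshamov code of length $N$, distance at least $\theta N$ and size at least $e^{N[\ln2-h(\theta)]}$. Call its words *labels*. Our code is the union, over labels $c$, of the sets $\mathcal S_{c_1}\times\dots\times\mathcal S_{c_N}$. It has the stated rate.

Fix a codeword with label $c$. The sum of $Z$ over the codewords with label $c'$ factorizes over the blocks. A block with $c_j'=c_j$ contributes exactly 1, and any other block contributes at most $\beta$. For $c'=c$, the only nonzero term is the codeword itself. The union–Bhattacharyya bound on its error probability is therefore at most $2^N\beta^{\theta N}$. ∎

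For $\ell=1$ and $\mathcal S_i=\mathcal X_i$, this is the construction used in [7] for even typewriter channels. In Example 1 with $b\ge2$, that choice has $\beta=1$, and the lemma gives nothing. Better sets come from matrix scaling.

**Lemma 3.** *For every $\Gamma'<\Gamma$ there are a doubly stochastic matrix $P$ and a function $\phi:\mathcal X\to\mathbb R$ such that, for $x\in\mathcal X_0$ and $x'\in\mathcal X_1$,*
$$Z(x,x')\le P(x,x')\,e^{-[\phi(x)-\phi(x')]},\qquad\sum_{\mathcal X_0}\phi-\sum_{\mathcal X_1}\phi\ge b\Gamma'.\tag{5}$$

*Proof.* By Sinkhorn's theorem [9], a positive square matrix can be made doubly stochastic by positive row and column factors. So for $\delta>0$ there is a $\phi$ for which
$$P_\delta(x,x')=[Z(x,x')+\delta]\,e^{\phi(x)-\phi(x')}$$
is doubly stochastic. The first inequality in (5) holds, and the difference of sums equals $\sum P_\delta\ln[P_\delta/(Z+\delta)]$.

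Let $\delta\to0$ along a sequence on which $P_\delta\to P_0$. For each fixed $\delta_0>0$, the lower limit of this difference is at least $\sum P_0\ln[P_0/(Z+\delta_0)]$. Letting $\delta_0\to0$ shows that it is at least $b\Gamma$. ∎

*Proof of Theorem 1, lower bound.* We may assume $\Gamma>0$. Take $0<2\gamma<\Gamma'<\Gamma$ and $\phi$ as in (5). Let $\bar\phi_i$ be the mean of $\phi$ on $\mathcal X_i$, and set
$$\mathcal S_0=\Big\{x\in\mathcal X_0^\ell:\sum_j\phi(x_j)\ge\ell(\bar\phi_0-\gamma)\Big\},\qquad
\mathcal S_1=\Big\{x\in\mathcal X_1^\ell:\sum_j\phi(x_j)\le\ell(\bar\phi_1+\gamma)\Big\}.$$
The matrix $P^{\otimes\ell}$ is doubly stochastic, so Lemma 2 applies with $\beta=e^{-\ell(\Gamma'-2\gamma)}$.

By the law of large numbers, $\zeta\to1$ as $\ell\to\infty$. For fixed $\theta<1/2$ and all large $\ell$, the rate in Lemma 2 therefore exceeds $\ln b$, and
$$E(C_0^+)\ge\theta(\Gamma'-2\gamma)-(\ln2)/\ell.$$
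Let $\ell\to\infty$, and then $\gamma\to0$, $\theta\to1/2$ and $\Gamma'\to\Gamma$.

*Upper bound.* The sphere-packing bound [2] states that for $R>R'$,
$$E(R)\le\sup_{\rho>0,\,Q}[E_0(\rho,Q)-\rho R'],\qquad E_0(\rho,Q)=-\ln\sum_y\Big[\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big]^{1+\rho}.$$
We use it with $R'=\ln b$. Let $P$ attain (2), and put
$$q_0(y)=\sum_{x,x':\,P(x,x')>0}\frac{P(x,x')}{Z(x,x')}\sqrt{W(y|x)W(y|x')}.$$
This measure has mass $b$. Each output is reachable from at most one letter of each part, so at most one term is nonzero for each $y$.

It follows that the restriction $V_x$ of $q_0$ to the support of $W_x=W(\cdot|x)$ is a probability distribution. The divergences $D_x=D(V_x\|W_x)\ge0$ satisfy
$$\sum_{x\in\mathcal X}D_x=2\sum P\ln(P/Z)=2b\Gamma.$$

Let $q=q_0+\sum_x(D_x/\rho)W_x$ and $r=\rho/(1+\rho)$. The reverse Minkowski inequality in $L^r(W_x)$, followed by Jensen's inequality, gives for every $x$
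$$\Big[\sum_yW_x(y)^{1-r}q(y)^r\Big]^{1/r}\ge\Big[\sum_yW_x(y)^{1-r}V_x(y)^r\Big]^{1/r}+\frac{D_x}{\rho}\ge e^{-D_x/\rho}+\frac{D_x}\rho\ge1.$$
Raise this to the power $r$, average over $Q$ and apply Hölder's inequality. The result is
$$E_0(\rho,Q)\le\rho\ln\sum_yq(y)=\rho\ln(b+2b\Gamma/\rho)\le\rho\ln b+2\Gamma.\qquad∎$$

*Proof of the Corollary.* Assume $c>0$. In Example 1, replace the output by a uniformly random output with probability $\delta$. By data processing, neither $C$ nor any $d_s$ increases, so (3) still holds.

Fix $\ell$, $\theta$, $\mathcal S_0$ and $\mathcal S_1$ for the unperturbed channel so that Lemma 2 gives a rate above $\ln b$ and an exponent above $cL$. Trim both sets to the smaller size $J$ and number their elements. Keep only the codewords whose sequence of $N$ numbers lies in a $J$-ary Gilbert–Varshamov code of distance at least $\tau N$. For small $\tau>0$, the rate still exceeds $\ln b$.

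On the perturbed channel, the sum of $Z$ from one block to the other blocks of its set is at most $\omega$. The sum to the opposite set is at most $\beta+\omega$. Here $\omega\to0$ as $\delta\to0$. For small $\delta$, each error probability is thus at most
$$2^N\omega^{\tau N}+2^N(1+\omega)^N(\beta+\omega)^{\theta N},$$
whose exponent exceeds $cL$. ∎

## 5 The Largest Possible Gap for Paired Channels

We now prove the first assertion of Theorem 2. The plan is to build input distributions from the level sets of $\phi$.

Let $G=bE_{ex}(C_0)/\ln2$. The uniform distribution on $\mathcal X_0$ shows that $G\ge0$, and we may assume $G<\infty$. We shall prove that $\Gamma\le30G$. This suffices, by Theorem 1 and because $60/\ln2<87$.

**Step 1: a quadratic form.** For $v:\mathcal X\to[0,\infty)$, define
$$\Psi_\rho(v)=2\sum_xv_x-\sum_xv_x^2-2\sum_{x\in\mathcal X_0,\,x'\in\mathcal X_1}v_xv_{x'}Z(x,x')^{1/\rho}-b.$$
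Write $v=SQ$ with $Q$ a probability distribution, and let $y=E_x(\rho,Q)/\rho$. Then $\Psi_\rho(v)+b=2S-S^2e^{-y}\le e^y$.

The diagonal terms of $E_x$ give $e^y\le2b$. For $\rho\ge1$, the definition of $E_{ex}$ gives $e^y\le be^{E_{ex}(C_0)/\rho}$. Since $\min\{2,e^t\}-1\le t/\ln2$ for $t\ge0$,
$$\Psi_\rho(v)\le G/\rho\qquad(\rho\ge1).\tag{6}$$

**Step 2: averaging over soft thresholds.** Fix $\Gamma'<\Gamma$, and take $P$ and $\phi$ from Lemma 3. Let $\psi$ be the distribution function of the uniform law on $[0,3]$. For real $t$, set
$$v^t_x=\psi(\phi(x)-t)\quad(x\in\mathcal X_0),\qquad v^t_{x'}=1-\psi(\phi(x')-t)\quad(x'\in\mathcal X_1).$$
Write $\Delta=\phi(x)-\phi(x')$. By (5) and the double stochasticity of $P$,
$$\Psi_1(v^t)\ge\sum_{x,x'}P(x,x')\Big[2(1-e^{-\Delta})v^t_xv^t_{x'}-(v^t_x+v^t_{x'}-1)^2\Big].\tag{7}$$

We integrate the bracket over $t$. Let $\xi,\xi'$ be independent and uniform on $[0,3]$, and put $\kappa=(1-|\Delta|/3)_+^3$. Then
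$$I(\Delta):=\int\psi(y+\Delta)[1-\psi(y)]\,dy=\mathbf E(\Delta+\xi'-\xi)_+=\Delta_++\kappa/2,$$
$$\int[\psi(y+\Delta)-\psi(y)]^2dy=I(\Delta)+I(-\Delta)-2I(0)=|\Delta|+\kappa-1.$$
So the bracket in (7) integrates to $\Delta+1-e^{-\Delta}(2\Delta_++\kappa)$.

This is at least $\Delta$, because $\kappa\le e^{-|\Delta|}$, and because $2\Delta\le e^\Delta-e^{-\Delta}$ for $\Delta\ge0$. Hence
$$\int\Psi_1(v^t)\,dt\ge\sum_{x,x'}P(x,x')[\phi(x)-\phi(x')]\ge b\Gamma'.\tag{8}$$

**Step 3: reduction to the gaps of $\phi$.** Order the letters as $x_1,\dots,x_{2b}$ so that $\phi_j=\phi(x_j)$ is nondecreasing. For $1\le j<2b$, define
$$A_j=\{x_i\in\mathcal X_0:i>j\}\cup\{x_i\in\mathcal X_1:i\le j\},$$
$$m_j=|A_j|-b,\qquad w_j=\min\{G,(m_j)_+\},\qquad g_j=\phi_{j+1}-\phi_j.$$
The set $\bigcup_i[\phi_i-3,\phi_i]$ has length at most $6b$, and on it $\Psi_1(v^t)\le G$ by (6).

Suppose $t$ lies outside this set. If $\phi_j<t<\phi_{j+1}$, then $v^t$ is the indicator of $A_j$, so $\Psi_1(v^t)\le w_j$. If $t<\phi_1$ or $t>\phi_{2b}$, then $v^t$ is the indicator of one part, so $\Psi_1(v^t)=0$. Thus (8) gives
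$$b\Gamma'\le6bG+\sum_jg_jw_j.\tag{9}$$

**Step 4: long gaps are detected by larger $\rho$.** Call an interval $J\subseteq\{1,\dots,2b-1\}$ *light* if $\sum_{j\in J}g_jw_j\le6G|J|$. We claim that every index lies in a light interval.

Suppose that $k$ does not. Then $w_k>0$, so $G>0$ and $m_k\ge1$. Consecutive values of $m_j$ differ by 1, which implies $w_j\le w_k(1+|j-k|)$ for all $j$.

Let $S_r=1+\frac12+\dots+\frac1r$. None of the intervals $\{k,\dots,k+i-1\}$ is light, so summation by parts gives
$$\phi_{k+r}-\phi_k\ge\frac1{w_k}\sum_{i=1}^r\frac{g_{k+i-1}w_{k+i-1}}i\ge\frac{6G}{w_k}S_r.$$
In the same way, $\phi_{k+1}-\phi_{k+1-r'}\ge6GS_{r'}/w_k$.

Put $\rho=3G/(2w_k)$, which exceeds 1. The difference $\phi_{k+r}-\phi_{k+1-r'}$ is at least each of the two differences above. It is therefore at least their mean, and hence at least $2\rho(S_r+S_{r'})$.

Every pair in $A_k$ with one letter in each part has the form $(x_{k+r},x_{k+1-r'})$ with $r,r'\ge1$. By (5), $Z\le e^{-\Delta}$ on such a pair. Using $S_r\ge1+\ln\frac{r+1}2$, we obtain
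$$\Psi_\rho(1_{A_k})\ge m_k-2\Big(\sum_{r\ge1}e^{-2S_r}\Big)^2\ge m_k-2\Big[4e^{-2}\Big(\frac{\pi^2}6-1\Big)\Big]^2>m_k-\frac14\ge\frac34w_k.$$
So $\rho\Psi_\rho(1_{A_k})>9G/8$. This contradicts (6) and proves the claim.

A minimal cover of the indices by light intervals covers each index at most twice. Hence $\sum_jg_jw_j\le24bG$, and (9) gives $\Gamma'\le30G$. Letting $\Gamma'\to\Gamma$ completes the proof. ∎

## 6 Continuous Alphabets and Input Constraints

*Example 2: uniform noise with an amplitude constraint.* Let $Y=X+V$, where $V$ is uniform on $[0,1)$ and $X\in[0,A]$. Assume that $A>0$ is not an integer, and write $A=b-\epsilon$ with $b=\lceil A\rceil$. As before, $L=\ln(1/\epsilon)$.

**Theorem 3.** *This channel has $C_0=\ln b$ and satisfies*
$$E^*(R)\le L/b\quad(R\ge C_0),\qquad L/2\le E(C_0^+)\le L.$$
*Moreover, for every integer $T$ with $1\le T\le b$,*
$$E(R)\ge\frac T8\cdot\frac Lb\qquad\text{for}\qquad R\le C_0+\frac{(1-\epsilon)^2}{10^4\,bT}.\tag{10}$$

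Here $C-C_0\le(1-\epsilon)/b$. So (10) gives a gain of $T/8$ on a fraction of the interval $(C_0,C)$ that is bounded below independently of $b$. We have not optimized the constants.

*Proof.* The fractional part $U$ of $Y$ is uniform and independent of $X$, and $Y=U+\lceil X-U\rceil$. The channel is thus a random quantizer with $f_u(x)=\lceil x-u\rceil$. On $[0,A]$, this map takes $b$ values if $u\ge1-\epsilon$ and $b+1$ values otherwise. Lemma 1 gives the bound on $E^*$.

With probability $\epsilon^n$, all states are at least $1-\epsilon$. Given such states, at most $b^n$ messages can be decoded correctly. Hence $E(R)\le L$ for $R>\ln b$.

The map $2j\mapsto j$, $2j+1\mapsto j+1-\epsilon$ identifies the rounding channel with the restriction of this channel to $2b$ inputs. So $C_0=\ln b$ and $E(C_0^+)\ge L/2$, and it suffices to prove (10) for the rounding channel.

First consider the rounding channel of order $T$. Put $\sigma=1-\epsilon\le L$ and $\ell=\lceil500T^2/\sigma^2\rceil$. With all indices $j_i,j_i'$ in $\{0,\dots,T-1\}$, let
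$$\mathcal S_0=\Big\{(2j_i)_i:\frac1\ell\sum_ij_i\le\frac{T-1}2+\frac\sigma{20}\Big\},\qquad
\mathcal S_1=\Big\{(2j'_i+1)_i:\frac1\ell\sum_ij'_i\ge\frac{T-1}2-\frac\sigma{20}\Big\}.$$
By Chebyshev's inequality, we may take $\zeta=14/15$.

Two such blocks are confusable only if $j'_i\in\{j_i,j_i-1\}$ for all $i$. If the second case occurs $d$ times, then $Z=\sigma^d\epsilon^{\ell-d}$, and the two constraints force $d\le\ell\sigma/10$. The cross sums in Lemma 2 are therefore bounded by a binomial tail, and we may take $\beta=e^{-\ell D(\sigma/10\|\sigma)}$. The binary divergence satisfies
$$D(\sigma/10\,\|\,\sigma)\ge0.9L-\frac\sigma{10}(1+\ln10)\ge0.56L.$$

Take $\theta=1/4$, for which $\ln2-h(\theta)+\ln\zeta>0.06$. Lemma 2 then gives codes of rate above $\ln T+10^{-4}\sigma^2/T^2$ and exponent at least $0.14L-(\ln2)/\ell\ge L/8$.

In the channel of order $b$, place a word of such a code on any $nT/b$ of the $n$ positions. Fill the remaining positions arbitrarily with the $b-T$ letters $2T+1,2T+3,\dots,2b-1$. These letters are not confusable with each other or with $0,\dots,2T-1$, so they and their positions are recovered without error.

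The exponent is multiplied by $T/b$. The excess rate over $C_0$ is also multiplied by $T/b$, because
$$h(T/b)+(1-T/b)\ln(b-T)+(T/b)\ln T=\ln b.$$
This proves (10). ∎

Under a cost constraint, the alphabet need not grow at all.

*Example 3: two bits, one of them costly.* The input is a pair of bits $(w,v)$. The receiver sees $v$ with probability $\epsilon$ and $w$ otherwise, and is told which. In each codeword, at most a fraction $1/2-\eta$ of the bits $v$ may equal 1, where $0<\eta<1/2$.

**Theorem 4.** *If $L=\ln(1/\epsilon)\ge1/\eta$, this four-input constrained channel has $C_0=h(1/2-\eta)$ and satisfies*
$$E^*(R)\le4\eta^2L\quad(R\ge C_0),\qquad\eta L/2\le E(C_0^+)\le L.$$
*In particular, $E(C_0^+)\ge E^*(C_0)/(8\eta)$.*

*Proof.* Let $p=1/2-\eta$. Sending $w=v$ achieves all rates below $h(p)$ without error. With probability $\epsilon^n$ the receiver sees only the bits $v$, which form one of at most $e^{nh(p)}$ sequences. So $C_0=h(p)$ and $E(C_0^+)\le L$.

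Lemma 1 applies with $H_0=h(p)$ and $H_1=\ln2$. The bound on $E^*$ follows from $\ln2-h(p)\le4\eta^2$.

The underlying channel is paired, with parts $\{00,11\}$ and $\{01,10\}$. Fix a small $\gamma>0$, and let $\mathcal V$ be the set of words in $\{0,1\}^\ell$ of weight at most $\ell(p+\gamma)$. Let $\mathcal S_0$ consist of the blocks with $v\in\mathcal V$ and $w=v$. Let $\mathcal S_1$ consist of those with $v\in\mathcal V$ and $w$ the complement of $v$.

Any two words of $\mathcal V$ agree in at least $2\ell(\eta-\gamma)$ places. For blocks in opposite sets, each such place contributes a factor $\epsilon$ to $Z$. So we may take $\beta=2^\ell\epsilon^{2\ell(\eta-\gamma)}$, which is less than 1 for small $\gamma$.

Keep those words of the code of Lemma 2 that meet the cost constraint. To count them, condition the Bernoulli$(p)$ law of a block on $\mathcal V$. The conditioned law has mean weight strictly below $\ell p$. The removed event is exponentially unlikely, so its entropy is $\ell h(p)-o(1)$ as $\ell\to\infty$.

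Apply the law of large numbers to $N$ independent blocks with this law, and let $N\to\infty$. The retained code has rate at least
$$h(p)+\frac{\ln2-h(\theta)-o(1)}\ell,$$
which exceeds $C_0$ for large $\ell$. The error bound of Lemma 2 holds for every subcode. Letting $\ell\to\infty$, $\gamma\to0$ and $\theta\to1/2$ gives
$$E(C_0^+)\ge\eta L-\tfrac12\ln2\ge\eta L/2.\qquad∎$$

## 7 A Statistical–Mechanical Reading

This section is interpretive, and nothing above depends on it. In [4], the distances from the transmitted word to its competitors are the independent energies of a random energy model. The rounding channel suggests why independence can be costly.

Its even and odd letters form two crystals of entropy $\ln b$. A product ensemble can exceed this entropy by admitting point defects, as with the alphabet $\{0,1,3,\dots,2b-1\}$. Only a fraction of order $1/b$ of the sites then distinguishes two confusable words, which is the order seen in (3).

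Our codes store the extra entropy in the choice of crystal on long domains. The sum of $\phi$ over a domain is nearly fixed, so exchanging one crystal for the other costs about $\Gamma$ per site. Two labels differ on about half of the domains, which accounts for (4).

Our upper bound on the ratio concerns only paired channels, at the left end of the range where $E(R)$ is finite. We do not know whether $E(R)/E^*(R)$ is bounded in terms of the alphabet size for all unconstrained DMCs and all rates in $(C_0,C)$. Nor do we know whether the dependence on the rate in (10) has the best possible order.

## References

[1] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inform. Theory*, vol. 11, pp. 3–18, 1965.

[2] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Information and Control*, vol. 10, pp. 65–103 and 522–552, 1967.

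[3] I. Csiszár, J. Körner and K. Marton, "A new look at the error exponent of discrete memoryless channels," *IEEE Int. Symp. Inform. Theory*, 1977.

[4] N. Merhav, "Another look at expurgated bounds and their statistical-mechanical interpretation," arXiv:1301.4117, 2013.

[5] J. Scarlett, L. Peng, N. Merhav, A. Martinez and A. Guillén i Fàbregas, "Expurgated random-coding ensembles: exponents, refinements and connections," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1307.6679.

[6] G. L. Katsman, M. A. Tsfasman and S. G. Vlăduţ, "Spectra of linear codes and error probability of decoding," in *Coding Theory and Algebraic Geometry*, Lecture Notes in Mathematics 1518, Springer, 1992.

[7] M. Dalai and Y. Polyanskiy, "Bounds on the reliability of typewriter channels," arXiv:1702.07703, 2017.

[8] J. M. Berger, "A note on error detection codes for asymmetric channels," *Information and Control*, vol. 4, pp. 68–73, 1961.

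[9] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, pp. 876–879, 1964.
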